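\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}

\title{Random Boolean Constraints without Short Implicates:\\
Spines and Resolution Complexity by Pairing Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Istrate, Boettcher and Percus proved that a random boolean constraint
satisfaction problem whose constraints have no implicates of length one
or two has a discontinuous spine and, at every fixed constraint density,
resolution complexity $2^{\Omega(n)}$ with high probability. We give a
short, self-contained proof that uses neither the size-width theorem nor
restrictions. We pair the variables at random and declare each to be the
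negation of its partner. By the birthday paradox, all the wide clauses
of a short refutation become tautologies. The formula, however, keeps
its expansion, and this forces one wide clause to survive. The
Chv\'atal--Szemer\'edi lower bound for random $k$-SAT, $k\geq 3$, is a
special case.
\end{abstract}

{\bf MR Categories:} Primary 68Q25, Secondary 03F20.

\section{Introduction}

One reason to study phase transitions in random satisfiability problems
is the suggestion that an abrupt transition signals hard instances
\cite{monasson}. Istrate, Boettcher and Percus \cite{ibp} gave rigorous
support to this idea, measuring abruptness by the {\em spine} of
Bollob\'as et al.\ \cite{bollobas} and hardness by the length of
resolution proofs. Their main result \cite[Theorem 3]{ibp} concerns
boolean constraints with no implicates of length one or two. For these,
minimally unsatisfiable formulas are dense, the spine is discontinuous,
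and random instances of fixed density need exponentially long
refutations.

The last assertion is the difficult one, and it contains the theorem of
Chv\'atal and Szemer\'edi on random $k$-SAT \cite{cs}. Proofs of such
bounds, which descend from the work of Haken \cite{haken}, have two
stages. First, expansion of the formula shows that every refutation
contains a {\em wide} clause. Second, this statement about width is
turned into one about length.

For the second stage one would like to follow Beame and Pitassi
\cite{bp}, and satisfy all the wide clauses of a short refutation by a
random partial assignment. But a bound of $2^{\Omega(n)}$ calls for
assigning a constant fraction of the variables, and doing so blindly
violates a linear number of constraints. The assignment must therefore
be tailored to the formula, or the expansion repaired afterwards (see
\cite{alekhnovich} and \cite[Section 10]{segerlind}). The standard way
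around this, and the simplest earlier route we know, is the size-width
theorem of Ben-Sasson and Wigderson \cite{bw}, which builds on
\cite{cei}. It is proved by a double induction that restricts a
refutation in two ways and recombines the results. This is the route of
\cite{ibp} and of the closely related work
\cite{mitchell,ms,gc,cm}. A dichotomy for general random constraint
satisfaction problems was later obtained by Chan and Molloy \cite{chan}.

We show that for random formulas the second stage reduces to a union
bound, provided that variables are {\em identified} instead of assigned.
The proof rests on three elementary facts.

\begin{enumerate}
\item Substituting $y=\overline{x}$ along a random perfect matching of
the variables turns a clause of linear width into a tautology, except
with exponentially small probability (Lemma~\ref{birthday}).

\item A random formula of bounded density still expands after this
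substitution. The usual first moment calculation applies, with one extra
factor of two (Lemma~\ref{expansion}).

\item In the absence of short implicates, a minimal set of constraints
implying a clause has few variables outside that clause
(Lemma~\ref{count}).
\end{enumerate}

From these we obtain the whole of \cite[Theorem 3]{ibp}
(Theorem~\ref{main} below), together with the criterion for a
discontinuous spine on which it depends (Theorem~\ref{spine}). The sharp
threshold assumed in \cite{ibp} is not needed.

A word on what is borrowed. Lemma~\ref{expansion} is a form of the
sparsity lemma of \cite{cs}. Lemma~\ref{count} condenses the arguments
about private variables in \cite{ibp}, which is also the source of the
link between minimally unsatisfiable subformulas and the spine. The
choice of a clause of intermediate complexity comes from \cite{bp,bw}.
Random substitutions that identify variables are known from
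bounded-depth circuit and proof complexity \cite{rst,prst}. Closest in
spirit is a device of Alekhnovich and Razborov (see \cite{bensasson},
and \cite{arteche} for a recent use). It too passes from width to length
by one union bound, but it concerns formulas in which every variable has
been replaced by an exclusive or of new variables. Our contribution is
the observation that a random pairing does this job for the random
formula itself. To our knowledge it has not been used for this purpose
before.

\section{Preliminaries}

Fix $k\geq 2$ and a nonempty set $\CC$ of {\em templates}, that is,
relations $R\subseteq\{0,1\}^k$. A {\em constraint} is a template applied
to an ordered list of $k$ distinct variables. A {\em formula} $G$ is a
list of constraints, and a subformula is a sublist. We write $|G|$ for
the number of constraints and $\Var(G)$ for the set of variables that
occur in $G$, and put
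\[
c^*(G)=\max\bigl\{\,|H|/|\Var(H)| \;:\; \emptyset\neq H\subseteq G\,\bigr\}.
\]
The random model is that of Molloy \cite{molloy}, as used in \cite{ibp}.

\begin{definition}
A random instance $\Phi$ of $\SAT(\CC)$ on $x_1,\ldots,x_n$ consists of
$m$ independent constraints. Each applies a uniformly chosen template to
a uniformly chosen ordered list of $k$ distinct variables. The ratio
$m/n$ is the {\em density}.
\end{definition}

Constants may depend on $k$ and $\CC$. We take $n$ to be large, and
``w.h.p.'' means with probability tending to $1$ as $n\to\infty$.

\begin{definition}[\cite{ibp}]
A variable of $\Phi$ is in the {\em spine} $S(\Phi)$ if it occurs in a
constraint $K$ (with template in $\CC$) such that, for some satisfiable
$\Xi\subseteq\Phi$, the formula $\Xi\cup\{K\}$ is unsatisfiable.
$\SAT(\CC)$ has a {\em discontinuous spine} if there is $\beta>0$ with
the following property: for every sequence $m=m(n)$ for which $\Phi$ is
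w.h.p.\ unsatisfiable, w.h.p.\ $|S(\Phi)|\geq\beta n$.
\end{definition}

A {\em clause} $D$ is a set of literals, read as their disjunction, and
$|D|$ is its {\em width}. It is a {\em tautology} if it contains a
literal and its negation. We write $\Box$ for the empty clause and
$\models$ for logical implication. An {\em implicate} of a template is a
non-tautological clause that it implies. Thus the absence of implicates
of length one or two means:
\begin{equation}\tag{E}\label{E}
\begin{array}{l}
\text{for every $R\in\CC$, any values given to at most two}\\
\text{coordinates extend to a tuple in $R$.}
\end{array}
\end{equation}

\begin{definition}
Write each constraint of $\Phi$ as a conjunction of clauses, called
{\em initial}. A {\em resolution refutation} of $\Phi$ is a sequence of
clauses ending in $\Box$, each of which is initial or is the resolvent
$A\vee B$ of two earlier clauses $A\vee x$ and $B\vee\overline{x}$. The
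{\em resolution complexity} of $\Phi$ is the least length of a
refutation, and is infinite if $\Phi$ is satisfiable.
\end{definition}

\section{How to eliminate wide clauses (without assigning variables)}

\begin{definition}
A {\em matching} $M$ is a set of disjoint pairs of variables. For a
clause or formula $X$, let $X^M$ be the result of substituting
$\overline{x_i}$ for $x_j$, for every pair $\{x_i,x_j\}\in M$ with
$i<j$. A {\em random pairing} is a uniformly random perfect matching of
$x_1,\ldots,x_n$, with an unused variable $x_{n+1}$ added if $n$ is odd.
\end{definition}

Like any substitution, $X\mapsto X^M$ preserves logical implication. The
formula $G^M$ is again a list of $|G|$ constraints, but their arguments
are now literals, and a variable may occur twice in one constraint.

\begin{lemma}\label{birthday}
Let $D$ be a clause of width at least $w\geq 4$, and let $M$ be a random
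pairing. The probability that $D^M$ is not a tautology is at most
$e^{-w^2/(16n)}$.
\end{lemma}

\begin{proof}
There is a set $U$ of $u\geq w/2$ variables that occur in $D$ with the
same sign. If two of them are paired, then $D^M$ is a tautology. Reveal
the partners of the elements of $U$ in turn. If the first $j-1$ partners
lie outside $U$, then the $j$th is uniform among at most $n$ variables,
of which $u-j$ lie in $U$. So the probability that $U$ contains no pair
is at most
\[
\prod_{j=1}^{u}\Bigl(1-\frac{u-j}{n}\Bigr)\leq e^{-u(u-1)/(2n)}
\leq e^{-w^2/(16n)}. \qedhere
\]
\end{proof}

On the random formula, by contrast, a matching has little effect.

\begin{lemma}\label{expansion}
For all $c,\gamma>0$ there is $\delta>0$ such that the following holds.
Let $M$ be a fixed matching, possibly empty, and let $\Phi$ be a random
instance with $m\leq cn$. With probability $1-O(n^{-\gamma})$, uniformly
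in $M$ and $m$,
\begin{equation}\label{expands}
|\Var(G^M)|\geq (k-1-\gamma)|G|
\quad\text{for all $G\subseteq\Phi$ with $|G|\leq\delta n$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $A=ec\,2^k(4k)^{1+\gamma}$, and choose $0<\delta\leq 1/(4k)$ with
$A\delta^\gamma\leq 1/2$. Fix the positions in $\Phi$ of a subformula
$G$ of size $s\leq\delta n$, and reveal its $ks$ arguments one at a
time. Call an argument a {\em repeat} if it or its partner has already
appeared. Given the past, each argument is uniform among at least $n/2$
variables, of which at most $2ks$ would make it a repeat. So it is a
repeat with conditional probability at most $4ks/n\leq 1$.

Now $|\Var(G^M)|$ is $ks$ minus the number of repeats, so $G$ violates
\eqref{expands} only if it has more than $(1+\gamma)s$ repeats. There
are at most $(ecn/s)^s$ choices for $G$ and $2^{ks}$ for the set of
repeats. Hence \eqref{expands} fails with probability at most
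\[
\sum_{1\leq s\leq\delta n}\Bigl(\frac{ecn}{s}\Bigr)^{s}2^{ks}
\Bigl(\frac{4ks}{n}\Bigr)^{(1+\gamma)s}
=\sum_{1\leq s\leq\delta n}\bigl(A(s/n)^\gamma\bigr)^s
\leq \frac{A}{n^{\gamma}}\sum_{s\geq1}\frac{s^\gamma}{2^{s-1}},
\]
and the last series converges.
\end{proof}

\section{The spine and the length of resolution refutations}

We begin with the density criterion of \cite[Theorem 2]{ibp}. It uses
Lemma~\ref{expansion} only for the empty matching, and does not assume
\eqref{E}.

\begin{theorem}\label{spine}
Suppose that, for some $\epsilon>0$, all minimally unsatisfiable
formulas $F$ with templates in $\CC$ satisfy
$c^*(F)>\frac{1+\epsilon}{k-1}$. Then $\SAT(\CC)$ has a discontinuous
spine.
\end{theorem}

\begin{proof}
Let $m(n)$ be such that $\Phi$ is w.h.p.\ unsatisfiable. We first reduce
to bounded density. Each of the two constant tuples is excluded by some
template, since otherwise every formula would be satisfiable. Any
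assignment is constant on at least $n/2$ variables, so it violates a
random constraint with probability at least $1/c_0$, where
$c_0=3^k|\CC|$. Thus $c_0n$ random constraints are satisfiable with
probability at most $2^ne^{-n}$. It follows that the first
$\min(m,c_0n)$ constraints of $\Phi$ w.h.p.\ contain a minimally
unsatisfiable formula $F$.

Define $\gamma>0$ by $k-1-\gamma=(k-1)/(1+\epsilon)$, and apply
Lemma~\ref{expansion} to these constraints with $c=c_0$ and
$M=\emptyset$. By hypothesis some $H\subseteq F$ has
$|\Var(H)|<(k-1-\gamma)|H|$, so \eqref{expands} gives $|H|>\delta n$.
Applying \eqref{expands} to $\lfloor\delta n\rfloor$ constraints of $H$,
we get $|\Var(F)|\geq(k-1-\gamma)\lfloor\delta n\rfloor$. Finally
$\Var(F)\subseteq S(\Phi)$, as witnessed by $K\in F$ and
$\Xi=F\setminus\{K\}$. So we may take $\beta=(k-1-\gamma)\delta/2$.
\end{proof}

We come to the main result, \cite[Theorem 3]{ibp}.

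\begin{theorem}\label{main}
Let $k\geq2$, and suppose that no template in $\CC$ has an implicate of
length one or two.
\begin{enumerate}
\item Every minimally unsatisfiable formula $F$ has
$c^*(F)\geq\frac{2}{2k-3}$, and $\SAT(\CC)$ has a discontinuous spine.
\item For every $c>0$ there is $\eta>0$ such that a random instance of
$\SAT(\CC)$ with $m\leq cn$ constraints w.h.p.\ has resolution complexity
greater than $2^{\eta n}$.
\end{enumerate}
\end{theorem}

The hypothesis enters both parts through a single count.

\begin{lemma}\label{count}
Assume \eqref{E}. Let $G$ be a list of templates from $\CC$ applied to
literals, with repeated variables allowed. If $G$ implies a clause $D$
and no proper sublist of $G$ does, then
\[
|\Var(G)|\leq\bigl(k-\tfrac32\bigr)|G|+|D|.
\]
\end{lemma}

\begin{proof}
Call one of the $k|G|$ argument places of $G$ {\em private} if its
variable occurs in no other place and does not occur in $D$. Suppose
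that a constraint $K\in G$ has at most two places that are not private.
By minimality, some assignment satisfies $G\setminus\{K\}$ and falsifies
$D$. By \eqref{E}, we can reset the variables in the private places of
$K$ so that $K$ holds too. This affects neither $G\setminus\{K\}$ nor
$D$, contradicting $G\models D$.

Give weight $1$ to private places and $1/2$ to all others. We have just
shown that each constraint has total weight at most $k-3/2$. The places
of any variable of $G$ that does not occur in $D$ have total weight at
least $1$, so there are at most $(k-3/2)|G|$ such variables.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\leavevmode
\begin{enumerate}
\item Lemma~\ref{count} with $D=\Box$ gives
$|F|/|\Var(F)|\geq\frac{2}{2k-3}$. Since this constant exceeds
$\frac{1}{k-1}$, Theorem~\ref{spine} applies.

\item Take $\delta$ from Lemma~\ref{expansion} with $\gamma=1/4$, and
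put $\eta=\delta^2/1024$. We claim that {\em if $\Phi$ and $M$ satisfy
\eqref{expands}, then every refutation of $\Phi$ contains a clause $D$
of width at least $\delta n/8$ such that $D^M$ is not a tautology.}

For a clause $D$ of the refutation, let
\[
\mu(D)=\min\{\,|G| : G\subseteq\Phi,\ G^M\models D^M\,\}.
\]
If $G$ attains this minimum and $|G|\leq\delta n$, then \eqref{expands}
and Lemma~\ref{count} give
$(k-\frac54)|G|\leq|\Var(G^M)|\leq(k-\frac32)|G|+|D^M|$. As
$|D^M|\leq|D|$, this shows that
\begin{equation}\label{wide}
\mu(D)\leq\delta n\quad\Longrightarrow\quad |D|\geq\mu(D)/4.
\end{equation}
Since $\mu(\Box)\geq1$ and $|\Box|=0$, it follows that
$\mu(\Box)>\delta n$. Let $D$ be the first clause of the refutation with
$\mu(D)>\delta n/2$. Initial clauses have $\mu\leq1$, so $D$ is implied
by two earlier clauses $D_1,D_2$, and
$\mu(D)\leq\mu(D_1)+\mu(D_2)\leq\delta n$. By \eqref{wide},
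$|D|\geq\delta n/8$. Moreover $D^M$ is not a tautology, because
$\mu(D)>0$. This proves the claim.

Now, for each formula that has a refutation of length at most
$2^{\eta n}$, fix one such refutation. Draw $\Phi$ and a random pairing
$M$ independently. By the claim, if $\Phi$ has such a refutation then
one of the following events occurs.
\begin{enumerate}
\item Property \eqref{expands} fails. Conditioning on $M$ and using
Lemma~\ref{expansion}, this has probability $O(n^{-1/4})$.
\item The refutation fixed for $\Phi$ contains a clause $D$ of width at
least $\delta n/8$ such that $D^M$ is not a tautology. Conditioning on
$\Phi$ and using Lemma~\ref{birthday} for each clause, this has
probability at most $2^{\eta n}e^{-\delta^2n/1024}=(2/e)^{\eta n}$.
\end{enumerate}
Both probabilities tend to zero. \qedhere
\end{enumerate}
\end{proof}

\subsection{The role of the density}

The statement in \cite{ibp} does not specify whether $\eta$ depends on
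$c$. It must, as soon as unsatisfiable formulas exist. Indeed, fix
$0<a<1$ and let $m=\lfloor cn\rfloor$. W.h.p.\ $(ca^k+o(1))n$ constraints
of $\Phi$ lie within the first $\lfloor an\rfloor$ variables, and given
their number they form a random instance on those variables. If
$ca^{k-1}>c_0$, with $c_0$ as in the proof of Theorem~\ref{spine}, this
instance is w.h.p.\ unsatisfiable. Branching on its variables then gives
a refutation of $\Phi$ of length at most $2^{an+1}$. Since $a$ is
arbitrary, no single $\eta$ serves for all densities.

\section{Discussion}

For $k\geq3$, disjunctions of $k$ literals and parity constraints on $k$
variables both satisfy \eqref{E}. Theorem~\ref{main} therefore covers
random $k$-SAT and random $k$-XOR-SAT. The only property of the
resolution rule that we used is that it is a sound inference from at
most two clauses, so the bound also holds when all such inferences are
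allowed.

The saving over the usual proof can be located exactly. With
$M=\emptyset$, the claim in the proof of Theorem~\ref{main} is the
familiar lower bound on width, and at that point the usual proof still
needs the entire size-width theorem. Carrying $M$ through the same
argument costs only a factor of two in Lemma~\ref{expansion} and the
counting of places in Lemma~\ref{count}. In return the size-width
theorem, with its induction and its transformations of refutations, is
replaced by the birthday estimate of Lemma~\ref{birthday}.

This does not reprove the size-width theorem, which applies to every
formula of bounded clause width. Our argument needs a formula that is
likely to keep its expansion under a random pairing, and for random
formulas this is no harder to prove than expansion itself.

\end{document}
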